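\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cp}{\mathrm{cap}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The minimax regret of starved linear bandits\\ on every action set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the starved linear bandit of Bubeck, Cohen and Li, the player gets feedback only when she samples from an exploration distribution fixed in advance. They showed that $\sqrt T$-type regret is possible on the $\ell_p^n$ ball exactly when $1<p\le2$. We determine how far this extends. For every compact action set, exploration distribution and horizon, we prove a lower bound in terms of the caps of the set, and we match it up to factors polynomial in $n$ and logarithmic in $T$. We deduce that (i) on symmetric sets the rate is determined by the modulus of convexity, so curvature is necessary; (ii) translates of a single quarter disc have the three rates $T^{1/2}$, $T^{3/5}$ and $T^{2/3}$, and the first two require knowing the horizon; (iii) the exponents of semialgebraic sets are exactly the rationals in $[1/2,2/3]$. We also reduce the constant $2^{6/(p-1)}$ in their bound for $\ell_p^n$ balls to $O((p-1)^{-1/2})$. This dependence is optimal for starved strategies, whereas unrestricted strategies achieve $\tilde O(\sqrt{nT})$ uniformly in $p\in(1,2]$.
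\end{abstract}

\section{Introduction}
This paper finds the limits of the results of Bubeck, Cohen and Li \cite{BCL18} on curvature and starved bandits. We begin with the game. Let $\cK\subset\R^n$ be a compact set that spans $\R^n$ and has at least two points, and let $\cK^\circ=\{\ell:|\ell\cdot x|\le1\ \forall x\in\cK\}$. The player announces an \emph{exploration distribution} $\mu$ on $\cK$, which may depend on the horizon $T\ge2$. The adversary then picks $\ell_1,\dots,\ell_T\in\cK^\circ$. In round $t$ the player has two options. She can \emph{explore}, which means drawing $a_t\sim\mu$ and observing $\ell_t\cdot a_t$. Or she can draw $a_t\in\cK$ from any distribution she likes and observe nothing. Her regret is
\[
R_T=\E\sum_{t=1}^T\ell_t\cdot a_t-\min_{x\in\cK}\sum_{t=1}^T\ell_t\cdot x .
\]
We write $R_T^*(\cK,\mu)$ for the minimax regret given $\mu$, and $R_T^*(\cK)=\inf_\mu R_T^*(\cK,\mu)$. In the regular linear bandit, $\ell_t\cdot a_t$ is observed in every round.

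The starved game models a learner who may log data only under a policy approved beforehand. It was studied in \cite{BCL18} for the multi-armed bandit and for the $\ell_p^n$ unit ball $B_p^n$. With $q=p/(p-1)$, their Theorem~3 gives regret $2^{6/(p-1)}\sqrt{nT\log T}$ for $1<p\le2$. Their Theorem~5 gives lower bounds of order $T^{2/3}$ for $p=1$ and $T^{2/(2+q)}$ for $p>2$. These results raise three questions.

\medskip\noindent
\textbf{Which sets allow $\sqrt T$ regret, and what happens on the others?} Strong convexity is known to suffice. For stochastic losses this goes back to Rusmevichientong and Tsitsiklis \cite{RT10}. Kirschner, Lattimore and Krause \cite{KLK20} prove it in linear partial monitoring, relate that setting to starved bandits, and classify games with finitely many actions. For adversarial losses, Kerdreux, Roux, d'Aspremont and Pokutta \cite{KRAP21} obtain $\tilde O(T^{1-1/r})$ on smooth symmetric $r$-uniformly convex bodies, with a strategy that is in fact starved. These works give neither a converse nor the rate of a general convex set.

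\medskip\noindent
\textbf{Does the choice of $\mu$ matter?} The lower bounds of \cite{BCL18} assume that $\mu$ is uniform on the (signed) canonical basis. One might expect a better choice to affect only the dependence on $n$.

\medskip\noindent
\textbf{What happens as $p\to1$?} The constant $2^{6/(p-1)}$ must blow up for starved strategies, because the rate changes at $p=1$. This leaves open how fast it must blow up, and whether it must do so in the regular game.

\medskip
We answer all three questions. The main step is a formula for $R_T^*(\cK,\mu)$ whose accuracy is \emph{uniform in $\cK$ and $\mu$}. Uniformity is essential, because the best $\mu$ can degenerate as $T$ grows.

General adversarial games admit abstract characterizations through the information ratio \cite{Lat22} and the decision-estimation coefficient \cite{FRSS22}. Moreover \cite{Lat22} constructs partial monitoring games with any exponent in $[1/2,1]$. Those quantities are themselves values of minimax problems over distributions. Our formula involves only the diameters of caps, which is what allows us to optimize over $\mu$.

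\subsection{Main results}
Let $\cC$ be the convex hull of $\cK$, and let $\|\cdot\|$ be the norm with unit ball $\cB=\mathrm{conv}(\cK\cup-\cK)$. For $\theta\in\R^n$ define the gap function and the cap of depth $\epsilon$ by
\[
g_\theta(x)=\theta\cdot x-\min_{y\in\cK}\theta\cdot y,\qquad \cp(\theta,\epsilon)=\{x\in\cC:g_\theta(x)\le\epsilon\}.
\]
Put $\bar a=a/\|a\|$, with $\bar 0=0$. To an exploration distribution $\mu$ we attach
\[
b=\E_{a\sim\mu}\,a,\qquad M=\E_{a\sim\mu}\,\bar a\bar a^\top,\qquad \|u\|_\mu=\sup\{v\cdot u:v^\top Mv\le1\}\in[0,\infty].
\]
Let $W_\mu(\theta,\epsilon)$ be the diameter of $\cp(\theta,\epsilon)$ in $\|\cdot\|_\mu$, and set
\begin{align*}
\kappa_\mu(\epsilon)&=\sup_{\theta\in\cK^\circ}\Big(1+\frac{g_\theta(b)}{\epsilon}\Big)W_\mu(\theta,\epsilon)^2,\\
\Gamma_T(\cK,\mu)&=\min\Big\{T,\ \inf_{0<\epsilon\le1}\Big(\epsilon T+\frac{\kappa_\mu(\epsilon)}{\epsilon}\Big)\Big\}.
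\end{align*}
The ratio $W_\mu^2/\epsilon^2$ is the number of samples from $\mu$ needed to compare the $\epsilon$-optimal actions to accuracy $\epsilon$, a quantity familiar from best-arm identification \cite{SLM14}. The formula charges $g_\theta(b)+\epsilon$ for each sample.

\begin{theorem}\label{th:main}
There is a numerical constant $C$ such that for all $n$, $\cK$, $\mu$ and $T$,
\[
\frac{\Gamma_T(\cK,\mu)}{Cn}-1\ \le\ R_T^*(\cK,\mu)\ \le\ Cn\log(T)\,\big(\Gamma_T(\cK,\mu)+n\big).
\]
The lower bound uses only two i.i.d.\ loss sequences, which lie in $\cK^\circ$ almost surely.
\end{theorem}

In the next three theorems the set is fixed, and implicit constants may depend on it. For symmetric $\cK$, let $w(d)$ be the largest $\|\cdot\|$-diameter of $\cp(\theta,d)$ over $\theta$ on the boundary of $\cK^\circ$. The midpoint of two points in such a cap has norm at least $1-d$. Conversely, two points of $\cB$ with such a midpoint lie in a cap of depth $2d$. So $w(d)=O(d^{1/r})$ means exactly that the norm is $r$-uniformly convex.

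\begin{theorem}\label{th:sym}
Let $\cK=-\cK$ and $k(\epsilon)=\sup_{\epsilon\le d\le1}w(d)^2/d$. Then
\[
R_T^*(\cK)=\tilde\Theta\Big(\inf_{0<\epsilon\le1}\big(\epsilon T+k(\epsilon)/\epsilon\big)\Big),
\]
and one $\mu$ achieves this for all $T$. For $r\in[2,\infty)$ one has $R_T^*(\cK)=\tilde O\big(T^{\frac{2r-2}{3r-2}}\big)$ if and only if $w(d)=\tilde O(d^{1/r})$ as $d\to0$.
\end{theorem}

The case $r=2$ is a converse to Theorem~3 of \cite{BCL18}. For $r>2$ the exponent is smaller than the $1-1/r$ of \cite{KRAP21}. On $B_p^n$ with $p>2$ it equals $2/(2+q)$, so the exponent of $T$ in Theorem~5 of \cite{BCL18} cannot be raised.

Without symmetry, curvature no longer determines the rate. Neither does the shape of the set.

\begin{theorem}\label{th:quarter}
Let $\cQ=\{x\in\R_+^2:\|x\|_2\le1\}$ and $z\in\R^2$. Then
\[
R_T^*(z+\cQ)=\begin{cases}
\tilde\Theta(T^{1/2})&\text{if }z=0,\\
\tilde\Theta(T^{3/5})&\text{if exactly one coordinate of $z$ is nonzero},\\
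\tilde\Theta(T^{2/3})&\text{if both coordinates of $z$ are nonzero}.
\end{cases}
\]
For every $z$ and every $\mu$ that does not depend on $T$, one has $R_T^*(z+\cQ,\mu)=\Omega(T^{2/3})$.
\end{theorem}

Shamir \cite{Sha15} found that translating the action set can change the dependence on $n$ in the regular game. Here it changes the exponent of $T$. The last statement shows that choosing $\mu$ without knowing the horizon can cost the whole difference between $T^{1/2}$ and $T^{2/3}$.

Next we classify the sets defined by polynomial inequalities.

\begin{theorem}\label{th:semi}
If $\cK$ is semialgebraic, then $R_T^*(\cK)=\tilde\Theta(T^\alpha)$ for a rational $\alpha\in[1/2,2/3]$, and every such rational occurs.

Suppose in addition that $\cK$ is convex with $0$ in its interior. Then $\alpha=1/2$ if and only if there are $c>0$ and a point $b$, lying in the interior of $\cK$ or in the relative interior of an $(n-1)$-dimensional face, such that
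\begin{equation}\label{eq:curved}
g_\theta(x)\ge c\,g_\theta(b)\,\|x-y\|^2\qquad\text{for all $\theta\in\R^n$ and $x,y\in\cK$ with $g_\theta(y)=0$.}
\end{equation}
\end{theorem}

For interior $b$, condition \eqref{eq:curved} is strong convexity. The other alternative permits exactly one flat facet. A Euclidean half-ball is an example.

Our last theorem is sharp in $n$ as well as in $p$, and has a separate proof.

\begin{theorem}\label{th:lp}
There are numerical constants $c,C>0$ such that the following holds for $n\ge2$ and $p\in(1,2]$. In the starved game,
\[
c\sqrt{\frac{nT}{p-1}}\ \le\ R_T^*(B_p^n)\ \le\ 1+\sqrt{\frac{2nT\log T}{p-1}},
\]
where the lower bound assumes $T\ge n/(p-1)^3$. In the regular game on $B_p^n$ there is a strategy with $R_T\le C\sqrt{nT}\log T$.
\end{theorem}

At $T=n/(p-1)^3$ the lower bound equals $c\,n^{1/3}T^{2/3}$, which is the bound of \cite{BCL18} for $p=1$. We do not determine the logarithmic factors in these theorems, nor the exact dependence on $n$ for a general set.

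\subsection{Notation}
The dual of $\|\cdot\|$ is $\|\theta\|_*=\max_{x\in\cK}|\theta\cdot x|$, and its unit ball is $\cK^\circ$. The oscillation of $v$ on a set is the maximum of $v\cdot(x-y)$ over pairs of its points. We write $D_\Phi(y,x)=\Phi(y)-\Phi(x)-\nabla\Phi(x)\cdot(y-x)$, $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and $\Gamma_T(\cK)=\inf_\mu\Gamma_T(\cK,\mu)$. Tildes hide powers of $\log T$, or of $\log(1/d)$.

\section{Reminders}
This section collects the standard tools that we need.

\subsection{Follow The Regularized Leader}
Given vectors $f_1,\dots,f_T$ and a regularizer $\Phi$, FTRL selects the minimizer $x_t$ of $\sum_{s<t}f_s\cdot x+\Phi(x)$. For every $x$ in the domain of $\Phi$ it satisfies \cite[Chapter 28]{LS20}
\begin{equation}\label{eq:ftrl}
\sum_{t=1}^Tf_t\cdot(x_t-x)\le\Phi(x)-\Phi(x_1)+\sum_{t=1}^T\Big[f_t\cdot(x_t-x_{t+1})-D_\Phi(x_{t+1},x_t)\Big].
\end{equation}

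Viewed inside its affine hull, $\cC$ has a self-concordant barrier $F$ with parameter at most $n$ \cite{NN94,LY21}. For $u$ parallel to the affine hull let $\|u\|_x^2=\nabla^2F(x)[u,u]$, and let $\|f\|_{x,*}=\max\{f\cdot u:\|u\|_x\le1\}$. The Dikin ellipsoid lies in $\cC$, that is,
\begin{equation}\label{eq:dikin}
\|u\|_x\le1\ \Longrightarrow\ x\pm u\in\cC .
\end{equation}
We use the following bound of Abernethy, Hazan and Rakhlin \cite{AHR12}. Run FTRL with $\Phi=F/\eta$, and suppose that $\eta\|f_t\|_{x_t,*}\le1/4$ for all $t$. Then for $x\in\cC$ and $x'=(1-\frac1T)x+\frac1Tx_1$,
\begin{equation}\label{eq:ahr}
\sum_{t=1}^Tf_t\cdot(x_t-x')\le\frac{n\log T}{\eta}+2\eta\sum_{t=1}^T\|f_t\|_{x_t,*}^2 .
\end{equation}

\subsection{Indistinguishable losses}
Let $Z,Z_1,Z_2,\dots$ be i.i.d.\ vectors in $\R^n$ whose coordinates are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. Our lower bounds use losses $\ell_t=\theta+\sigma Z_t$.

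The player's \emph{decision} in round $t$ consists of whether she explores and, if not, which distribution she uses. Let $m_t\in\cC$ be the mean of the chosen distribution, so that $m_t=b$ when she explores. If the losses lie in $\cK^\circ$, then the worst-case regret $R$ of her strategy satisfies
\begin{equation}\label{eq:iid}
R\ge\E\sum_{t=1}^Tg_\theta(m_t),
\end{equation}
and every term of the sum is nonnegative.

\begin{lemma}\label{lem:couple}
Fix a strategy, vectors $\theta,\theta'$ and numbers $\sigma,\rho>0$ such that, with $0/0=0$,
\[
\frac3{\sigma^2}\,\E_{a\sim\mu}\frac{((\theta-\theta')\cdot a)^2}{\|a\|_2^2}\le\rho .
\]
The games against $\theta+\sigma Z_t$ and $\theta'+\sigma Z_t$ can be coupled so that the following has probability at least $1/2$. The decisions agree either in all $T$ rounds, or in an initial stretch of rounds containing at least $1/(4\rho)$ explorations.
\end{lemma}

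\begin{proof}
The square root of the density is absolutely continuous on $\R$, and its derivative has squared $L^2$ norm $\pi^2/4\le3$. Since $H^2$ is subadditive over products, $H^2(Z+h,Z)\le3\|h\|_2^2$ for $h\in\R^n$. Taking $h=sa/\|a\|_2^2$ and projecting on $a$ gives $H^2(a\cdot Z+s,a\cdot Z)\le3s^2/\|a\|_2^2$. So the two laws of one observation $(a,\ell\cdot a)$, with $a\sim\mu$, satisfy $H^2\le\rho$.

In each game, the observations of the successive explorations can be read from an i.i.d.\ sequence that is independent of the player's random seed. Let $N=\lceil1/(4\rho)\rceil-1$. The laws of the first $N$ observations are at total variation distance at most $\sqrt{N\rho}\le1/2$. Couple them optimally and use the same seed in both games. When they coincide, the decisions agree up to and including the $(N+1)$st exploration, or up to round $T$ if that comes first.
\end{proof}

\section{Starved bandits on an arbitrary action set}
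We explain the idea behind Theorem~\ref{th:main} in Section~\ref{sec:idea}. The lower and upper bounds are proved in Sections~\ref{sec:lb} and~\ref{sec:ub}.

\subsection{Obstacles and intuition}\label{sec:idea}
The strategies of \cite{BCK12,BCL18} write the FTRL iterate as a mixture of the center of the ball and a boundary point. They spend the weight of the center on exploration. A general set has no center, and a good $\mu$ may have $b$ very close to the boundary and $M$ nearly singular. Comparing $\|\cdot\|_\mu$ with a fixed norm would then lose a power of $T$.

We follow instead the ray from $b$ through the iterate, until it leaves a small neighborhood of $\cC$. The supporting hyperplane at the exit point defines a cap. The relative depth of this cap is the exploration rate that the player can afford, and the cap contains half of the Dikin ellipsoid. So the variance of the loss estimator is large only if some shallow cap is wide. Such a cap is also what the adversary needs, since he can tilt the loss toward either end of it.

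We record three elementary facts. First, $v^\top Mv\le\|v\|_*^2$, and therefore
\begin{equation}\label{eq:norms}
\|u\|\le\|u\|_\mu .
\end{equation}
Second, $\cp(\theta,d)=\cp(\epsilon\theta/d,\epsilon)$, which gives
\begin{equation}\label{eq:scale}
\Big(1+\frac{g_\theta(b)}d\Big)W_\mu(\theta,d)^2\le\kappa_\mu(\epsilon)\qquad\text{for all $\theta\in\cK^\circ$ and $d\ge\epsilon$.}
\end{equation}
In particular $\kappa_\mu$ is nonincreasing. Third, the choice $\theta=0$ shows that
\begin{equation}\label{eq:diam}
\|x-y\|_\mu^2\le\kappa_\mu(\epsilon)\qquad\text{for all $x,y\in\cC$.}
\end{equation}
If $Mv=0$ with $v\ne0$, then $v$ vanishes at some point of $\cK$ but not on all of $\cK$, so \eqref{eq:diam} gives $\kappa_\mu=\infty$. Otherwise $M$ is invertible and $\|u\|_\mu^2=u^\top M^{-1}u$.

\subsection{Proof of the lower bound in Theorem \ref{th:main}}\label{sec:lb}
The game and $\Gamma_T$ are invariant under invertible linear maps. By John's theorem we may assume $B_2^n\subset\cK^\circ\subset\sqrt nB_2^n$, so that $\|a\|\le\sqrt n\|a\|_2$. Fix a strategy with worst-case regret $R\ge0$, and put $A=320(R+1)$.

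\begin{lemma}\label{lem:two}
For every $\epsilon\in(0,1]$ one has $\min\{\epsilon T,\ \kappa_\mu(\epsilon)/(n^2\epsilon)\}\le A$.
\end{lemma}

The lemma implies $\Gamma_T(\cK,\mu)\le3nA$, which is the claimed bound. This is clear if $T\le2nA$. Otherwise apply the lemma at $\epsilon_0=2A/T<1/n$ to get $\kappa_\mu(\epsilon_0)\le n^2A\epsilon_0$. By monotonicity, $\epsilon=n\epsilon_0$ then satisfies $\epsilon T+\kappa_\mu(\epsilon)/\epsilon\le2nA+nA$.

\begin{proof}
Fix $\theta\in\cK^\circ$ and let $W=W_\mu(\theta,\epsilon)$. It suffices to prove
\begin{equation}\label{eq:goal}
\min\Big\{\epsilon T,\ (g_\theta(b)+\epsilon)\frac{W^2}{n^2\epsilon^2}\Big\}\le A .
\end{equation}
If $W\le4\epsilon$ the second term is at most $48$. So assume $W>4\epsilon$, and fix a finite $V\in[4\epsilon,W)$.

\medskip\noindent\textbf{Step 1:} We find an admissible perturbation. By the definition of $W$, some $v_0$ with $v_0^\top Mv_0\le1$ has oscillation at least $V$ on $\cp(\theta,\epsilon)$. Rescale it to a vector $v$ with oscillation exactly $4\epsilon$ on the cap. Then
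\[
v^\top Mv\le16\epsilon^2/V^2\le1 .
\]
Since $g_\theta\le2$ on $\cC$, the cap contains a translate of $\frac\epsilon2\cC$. Hence the oscillation of $v$ on $\cC$ is at most $8$. Since $v^\top Mv\le1$, some $a\in\cK$ has $|v\cdot a|\le|v\cdot\bar a|\le1$. Therefore $\|v\|_*\le9$. With $\theta_\pm=(\theta\pm v)/20$ and $\sigma=1/(2\sqrt n)$, the losses $\theta_\pm+\sigma Z_t$ lie in $\cK^\circ$.

\medskip\noindent\textbf{Step 2:} No decision is good in both games. Let $x$ maximize and $y$ minimize $v$ on the cap. For every $m\in\cC$,
\begin{align*}
20\big(g_{\theta_+}(m)+g_{\theta_-}(m)\big)&\ge(\theta+v)\cdot(m-y)+(\theta-v)\cdot(m-x)\\
&=2g_\theta(m)-g_\theta(x)-g_\theta(y)+4\epsilon\ \ge\ 2\big(g_\theta(m)+\epsilon\big).
\end{align*}
Summed over the two games, a common decision thus costs at least $\epsilon/10$. A common exploration costs at least $(g_\theta(b)+\epsilon)/10$.

\medskip\noindent\textbf{Step 3:} The games are hard to tell apart. We have
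\[
\frac3{\sigma^2}\,\E\frac{((\theta_+-\theta_-)\cdot a)^2}{\|a\|_2^2}\le\frac{12n^2}{100}\,v^\top Mv\le\frac{2n^2\epsilon^2}{V^2}.
\]
Add \eqref{eq:iid} over the two games, and use Lemma~\ref{lem:couple} and Step~2. This yields
\[
2R\ge\frac1{20}\min\Big\{\epsilon T,\ (g_\theta(b)+\epsilon)\frac{V^2}{8n^2\epsilon^2}\Big\}.
\]
Letting $V$ increase to $W$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{th:main}}\label{sec:ub}
The regret never exceeds $2T$. So fix $\epsilon\in(0,1]$ with $\kappa:=\kappa_\mu(\epsilon)<\infty$, and put $G=\epsilon T+\kappa/\epsilon$. We give a strategy with regret $O(n(G+n)\log T)$. Its sampling scheme comes from the next lemma.

\begin{lemma}\label{lem:ray}
For every $x\in\cC$ there are $\gamma\in[\epsilon/3,1]$ and $y\in\cC$ such that $\|\gamma b+(1-\gamma)y-x\|\le\epsilon$ and
\[
x\pm u\in\cC\ \Longrightarrow\ \|u\|_\mu^2\le\gamma\kappa .
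\]
\end{lemma}

\begin{proof}
If $x=b$, take $\gamma=1$ and use \eqref{eq:diam}. Otherwise let $y'$ be the point where the ray from $b$ through $x$ leaves $\cC+\epsilon\cB$. Since $x$ is interior to this body, $x=\gamma b+(1-\gamma)y'$ for some $\gamma\in(0,1)$. Choose $y\in\cC$ with $\|y-y'\|\le\epsilon$.

Take $\theta$ with $\|\theta\|_*=1$ whose minimum over $\cC+\epsilon\cB$ is attained at $y'$. Then $g_\theta(y')=-\epsilon$. Since $g_\theta$ is affine,
\[
d:=g_\theta(x)+\epsilon=\gamma\big(g_\theta(b)+\epsilon\big).
\]
As $d\ge\epsilon$ and $g_\theta(b)\le2$, this gives $\gamma\ge\epsilon/3$ and $1/\gamma\le1+g_\theta(b)/d$.

Suppose $x\pm u\in\cC$. One of these two points has gap at most $g_\theta(x)$, so it lies in $\cp(\theta,d)$ together with $x$. Hence $\|u\|_\mu\le W_\mu(\theta,d)$, and \eqref{eq:scale} gives $\|u\|_\mu^2/\gamma\le\kappa$.
\end{proof}

Run FTRL on $\cC$ with $\Phi=F/\eta$ and $\eta=1/(12(G+n))$. In round $t$, apply Lemma~\ref{lem:ray} to $x_t$ to get $\gamma_t$ and $y_t$. With probability $\gamma_t$, explore and feed FTRL the estimator
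\[
\tilde\ell_t=\gamma_t^{-1}(\ell_t\cdot\bar a_t)\,M^{-1}\bar a_t .
\]
Otherwise play from a distribution on $\cK$ with mean $y_t$, and set $\tilde\ell_t=0$. Given the past, $\tilde\ell_t$ has mean $\ell_t$, and the mean of $a_t$ is within $\epsilon$ of $x_t$ in $\|\cdot\|$.

If $\|u\|_{x_t}\le1$, then $\|u\|_\mu^2\le\gamma_t\kappa$ by \eqref{eq:dikin} and Lemma~\ref{lem:ray}. Since $|\ell_t\cdot\bar a_t|\le1$, conditionally on the past we get
\[
\E(\tilde\ell_t\cdot u)^2\le\gamma_t^{-1}\,\E_{a\sim\mu}(u^\top M^{-1}\bar a)^2=\|u\|_\mu^2/\gamma_t\le\kappa .
\]
Summing over an orthonormal basis for $\|\cdot\|_{x_t}$ gives $\E\|\tilde\ell_t\|_{x_t,*}^2\le n\kappa$.

We also need an almost sure bound. Since $\E\|a\|_\mu^2\le\E\|\bar a\|_\mu^2=n$, some point of $\cK$ has $\|\cdot\|_\mu\le\sqrt n$. By \eqref{eq:diam}, every point of $\cK$, and hence of $\cB$, has $\|\cdot\|_\mu\le\sqrt n+\sqrt\kappa$. This applies to $\bar a_t$. By Cauchy--Schwarz,
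\[
\|\tilde\ell_t\|_{x_t,*}\le\sqrt{\kappa/\gamma_t}\,(\sqrt n+\sqrt\kappa)\le\sqrt3\,(\sqrt{nG}+G)\le3(G+n).
\]
So \eqref{eq:ahr} applies. The sampling bias costs at most $\epsilon T$, and replacing the comparator $x$ by $x'$ costs at most $2$. Using $\kappa T\le G^2/4$,
\[
R_T\le\epsilon T+2+\frac{n\log T}\eta+2\eta n\kappa T\le G+2+12n(G+n)\log T+\frac{nG}{24}.
\]
This completes the proof of Theorem~\ref{th:main}.

\section{Curvature, flat faces and rates}
In this section $\cK$ is fixed, and $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend only on $\cK$. By \eqref{eq:norms} and \eqref{eq:diam}, every $\mu$ has $\kappa_\mu\gtrsim1$. Any fixed $\mu$ with $M$ invertible has $\kappa_\mu(\epsilon)=O(1/\epsilon)$. Hence
\begin{equation}\label{eq:range}
T^{1/2}\lesssim\Gamma_T(\cK)\lesssim T^{2/3},
\end{equation}
and Theorem~\ref{th:main} gives $R_T^*(\cK)=\tilde\Theta(\Gamma_T(\cK))$. More generally, optimizing $\epsilon$ turns an upper or lower bound of order $\epsilon^{-s}$ on $\inf_\mu\kappa_\mu(\epsilon)$ into the corresponding bound of order $T^{(1+s)/(2+s)}$ on $\Gamma_T(\cK)$.

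\subsection{Proof of Theorem \ref{th:sym}}
Let $\|\theta\|_*=1$. The caps of $\theta$ and $-\theta$ are reflections of each other, and $g_\theta(b)+g_{-\theta}(b)=2$. Choose the sign for which the gap of $b$ is at least $1$. Then \eqref{eq:norms} and \eqref{eq:scale} give $\kappa_\mu(\epsilon)\ge k(\epsilon)$ for every $\mu$.

Conversely, the Kiefer--Wolfowitz theorem \cite[Chapter 21]{LS20} provides a $\mu$ such that $\Sigma=\E aa^\top$ satisfies $x^\top\Sigma^{-1}x\le n$ on $\cK$. Since $M\succeq\Sigma$, we get $\|u\|_\mu^2\le n\|u\|^2$. Let $\theta\in\cK^\circ$ and $d=\epsilon/\|\theta\|_*\in[\epsilon,\infty]$, so that $g_\theta(b)/\epsilon\le2/d$. The term of $\theta$ in $\kappa_\mu(\epsilon)$ is at most $3n\,w(d)^2/d$ if $d\le1$, and at most $12n$ otherwise. As $k(\epsilon)\ge w(1)^2\ge1$, we obtain $\kappa_\mu\le12nk$. This proves the first claim.

Put $s=1-2/r$, so that $\frac{1+s}{2+s}=\frac{2r-2}{3r-2}$. If $w(d)=\tilde O(d^{1/r})$, then $k(\epsilon)=\tilde O(\epsilon^{-s})$ and the regret bound follows. Now assume the regret bound. For small $d$ there is then a horizon $T=\tilde O(d^{-2-s})$ with $\inf_\epsilon(\epsilon T+k(\epsilon)/\epsilon)<dT$. So some $\epsilon<d$ has $k(\epsilon)\le\epsilon dT\le d^2T$. Hence $w(d)^2\le d\,k(\epsilon)=\tilde O(d^{1-s})=\tilde O(d^{2/r})$.

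\subsection{Proof of Theorem \ref{th:quarter}}
Let $\cK=z+\cQ$.

\medskip\noindent\textbf{Lower bounds.} Fix $\mu$. Let $\tau$ be the larger coordinate of $b-z\in\cQ$, say coordinate $i$, and let $j$ be the other index. If $\tau=0$, then $\mu$ is the point mass at $z$, so $M$ is singular and $\kappa_\mu=\infty$. Assume $\tau>0$. Every cap in the direction $\theta=e_i/\|e_i\|_*$ contains $z$ and $z+e_j$. Therefore
\begin{equation}\label{eq:edge}
\kappa_\mu(\epsilon)\gtrsim\frac\tau\epsilon\|e_j\|_\mu^2\gtrsim\frac\tau\epsilon .
\end{equation}
With Theorem~\ref{th:main}, this proves the claim about a fixed $\mu$.

Now let $z\ne0$ and $v=(z(2),-z(1))$, so that $v\cdot z=0$. Every $a\in\cK$ satisfies $|v\cdot\bar a|\lesssim\|a-z\|_2$. Indeed, if $\|a-z\|_2\le\|z\|_2/2$ then $\|a\|\gtrsim1$, and otherwise the right side is bounded below by a constant. The coordinates of $a-z$ lie in $[0,1]$, so $\E\|a-z\|_2^2\le2\tau$. Thus $v^\top Mv\lesssim\tau$, and
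\[
\|e_l\|_\mu^2\gtrsim v(l)^2/\tau\qquad(l=1,2).
\]
If both coordinates of $z$ are nonzero, \eqref{eq:edge} now gives $\kappa_\mu(\epsilon)\gtrsim1/\epsilon$. If only one is nonzero, \eqref{eq:diam} gives $\kappa_\mu(\epsilon)\gtrsim1/\tau$, and multiplying by \eqref{eq:edge} yields $\kappa_\mu(\epsilon)\gtrsim\epsilon^{-1/2}$. These are the lower bounds $T^{2/3}$ and $T^{3/5}$. The lower bound for $z=0$ is in \eqref{eq:range}.

\medskip\noindent\textbf{Upper bounds.} Write $\theta=\theta^+-\theta^-$, where $\theta^-$ is the Euclidean projection of $-\theta$ on $\R^2_+$. If $\theta^-\neq0$, put $x^*=\theta^-/\|\theta^-\|_2$, and otherwise put $x^*=0$. For $x\in\cQ$,
\begin{equation}\label{eq:cone}
g_\theta(z+x)=\theta^+\cdot x+\|\theta^-\|_2(1-x^*\cdot x)\ge\theta^+\cdot x+\tfrac12\|\theta^-\|_2\|x-x^*\|_2^2 .
\end{equation}
Both terms on the right are nonnegative, and $g_\theta(z)=\|\theta^-\|_2$. So any difference $u$ of two points of $\cp(\theta,\epsilon)$ satisfies
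\begin{equation}\label{eq:u}
\|\theta^-\|_2\|u\|_2^2\le8\epsilon,\qquad\theta^+(1)|u(1)|\le\epsilon,\qquad\|u\|_\infty\le1 .
\end{equation}

For $z=0$, let $\mu$ be uniform on $\{\epsilon e_1,\epsilon e_2\}$. Then $\|u\|_\mu\asymp\|u\|_2$, and $g_\theta(b)\le\|\theta^-\|_2+\epsilon$ for $\theta\in\cK^\circ$. By \eqref{eq:u}, $\kappa_\mu(\epsilon)\lesssim1$.

For $z=(0,z(2))\ne0$, put mass $\tau=\sqrt\epsilon/2$ on $z+e_1$ and the rest on $z$. Then
\[
v^\top Mv\asymp v(2)^2+\tau\big(v(1)+z(2)v(2)\big)^2\gtrsim v(2)^2+\tau v(1)^2\qquad\text{for all }v,
\]
so $\|u\|_\mu^2\lesssim u(1)^2/\tau+u(2)^2$. Also $g_\theta(b)\le\|\theta^-\|_2+\tau\theta^+(1)$. By \eqref{eq:u}, for $\theta\in\cK^\circ$,
\[
\Big(1+\frac{\|\theta^-\|_2}\epsilon+\frac{\tau\theta^+(1)}\epsilon\Big)\Big(\frac{u(1)^2}\tau+u(2)^2\Big)\le\frac{10}\tau+1+\frac{\tau\theta^+(1)}\epsilon\lesssim\epsilon^{-1/2}.
\]
This gives the rate $T^{3/5}$. The case $z=(z(1),0)$ is symmetric, and the remaining upper bound is in \eqref{eq:range}.

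\subsection{Proof of Theorem \ref{th:semi}}
\textbf{The exponents.} The function $\kappa_\mu$ depends on $\mu$ only through $(b,M)$. This pair ranges over the convex hull of $\{(a,\bar a\bar a^\top):a\in\cK\}$, which is semialgebraic by Carath\'eodory's theorem. For $A>0$, the inequality $\kappa_\mu(\epsilon)\le A$ says that
\[
(\epsilon+g_\theta(b))\,(v\cdot(x-y))^2\le A\epsilon\,v^\top Mv\qquad\forall\theta\in\cK^\circ,\ \forall x,y\in\cp(\theta,\epsilon),\ \forall v\in\R^n .
\]
By the Tarski--Seidenberg theorem, $\Gamma_T(\cK)$ is therefore a semialgebraic function of the real variable $T\ge2$. A positive semialgebraic function is asymptotic at infinity to $c_0T^\alpha$ with $c_0>0$ and $\alpha$ rational; see \cite{BCR98} for both facts. By \eqref{eq:range}, $\alpha\in[1/2,2/3]$.

For rational $p\ge2$ the ball $B_p^2$ is semialgebraic and has $w(d)\asymp d^{1/p}$. The upper bound is Clarkson's inequality, and the lower bound comes from the cap around $e_1$. By Theorem~\ref{th:sym} its exponent is $\frac{2p-2}{3p-2}$, which takes every rational value in $[1/2,2/3)$. The square has $w\asymp1$ and exponent $2/3$.

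\medskip\noindent\textbf{The condition is sufficient.} An $(n-1)$-dimensional face spans $\R^n$, since $0$ is interior to $\cK$. So in both alternatives there is a $\mu$ with mean $b$ and $M$ invertible. By \eqref{eq:curved}, any two points $x,x'$ of $\cp(\theta,\epsilon)$ satisfy $g_\theta(b)\|x-x'\|^2\le4\epsilon/c$. Hence $\kappa_\mu$ is bounded and $\alpha=1/2$.

\medskip\noindent\textbf{The condition is necessary.} If $\alpha=1/2$, then $\Gamma_T(\cK)\lesssim\sqrt T$. So there are $\epsilon_j\to0$, distributions $\mu_j$ and a constant $A$ with $\kappa_{\mu_j}(\epsilon_j)\le A$. Pass to a subsequence along which $\mu_j$ converges weakly to some $\mu$. The means $b_j$ then converge to the mean $b$ of $\mu$.

Let $\theta\in\cK^\circ$, let $x,y\in\cK$ with $g_\theta(y)=0$, and let $d>g_\theta(x)$. For large $j$, \eqref{eq:norms} and \eqref{eq:scale} give $g_\theta(b_j)\|x-y\|^2\le Ad$. Letting $j\to\infty$ and $d\downarrow g_\theta(x)$ proves \eqref{eq:curved} with $c=1/A$. By homogeneity it holds for all $\theta$.

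Suppose that $b$ is on the boundary, and let $S$ be the face containing $b$ in its relative interior. Then $\mu$ is supported on $S$. Since $0\notin S$, the bounded map $a\mapsto\bar a\bar a^\top$ is continuous $\mu$-almost everywhere, so $M_j\to M$. By \eqref{eq:diam}, $(v\cdot(x-y))^2\le A\,v^\top M_jv$ for all $v$ and all $x,y\in\cK$. Hence $M$ is invertible. So $S$ spans $\R^n$ and has dimension $n-1$, which finishes the proof.

\medskip
Inequality \eqref{eq:cone} remains valid when $\R_+^2$ is replaced by any closed convex cone. Applied to a half-space, it shows that a half-ball satisfies \eqref{eq:curved} with $b$ the center of its facet.

\section{Starved and regular bandits on $\ell_p^n$ balls near $p=1$}
This section proves Theorem~\ref{th:lp}. Throughout, $q=p/(p-1)\ge2$, so that $q-1=1/(p-1)$.

\subsection{Proof of the lower bound}
We may assume that $n$ is even, since the adversary can give zero loss to one coordinate. Fix $\mu$ and a strategy with worst-case regret $R$. By the symmetry $x\mapsto-x$ we may assume $\sum_ib(i)\le0$. Let
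\[
\sigma=\tfrac14n^{-1/q},\qquad\delta^2=\tfrac14\sqrt{\frac{n}{(q-1)T}} .
\]
The assumption on $T$ gives $\delta\le\frac1{2(q-1)}\le\frac1q$. For $\xi\in\{-1,1\}^{n/2}$ define
\[
\theta_\xi=-\sigma\,\big(1+\delta\xi_1,\ 1-\delta\xi_1,\ \dots,\ 1+\delta\xi_{n/2},\ 1-\delta\xi_{n/2}\big).
\]
The losses $\theta_\xi+\sigma Z_t$ have entries of size at most $3\sigma$, so they lie in $B_q^n$. We have $\|\theta_\xi\|_q=A/4$, where $A^q=\frac12((1+\delta)^q+(1-\delta)^q)$. Taylor's formula and $\delta\le1/q$ give
\[
1+\tfrac14q(q-1)\delta^2\le A^q\le e .
\]

We bound the gap in two ways. First, $\sum_ib(i)\le0$ implies $g_{\theta_\xi}(b)\ge(A-\delta)/4\ge1/8$. Second, let $u_\xi=-\theta_\xi/\|\theta_\xi\|_q$ and $\varphi(u,s)=u^q/q+|s|^p/p-us$, which is nonnegative by Young's inequality. For $x\in B_p^n$,
\[
g_{\theta_\xi}(x)=\frac A4(1-u_\xi\cdot x)\ge\frac14\sum_{i=1}^n\varphi(u_\xi(i),x(i)).
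\]
Let $\xi$ be uniform and let $E$ be the number of explorations. Averaging the two bounds in \eqref{eq:iid} gives
\[
R\ge\sum_{k=1}^{n/2}\E Y_k,\qquad Y_k=\frac E{8n}+\frac18\sum_{t=1}^T\varphi\big(u_\xi(2k),m_t(2k)\big)\ge0 .
\]

We now flip one sign at a time, as in Assouad's method. Flipping $\xi_k$ exchanges the two values $u_\pm=n^{-1/q}(1\pm\delta)/A$ of $u_\xi(2k)$. Young's inequality at their average shows that for every $s$,
\[
\varphi(u_+,s)+\varphi(u_-,s)\ge\frac2{qn}(1-A^{-q})\ge\frac{(q-1)\delta^2}{2en}.
\]
The numbers $\E_{a\sim\mu}\big[(a(2k-1)-a(2k))^2/\|a\|_2^2\big]$ sum to at most $2$. So at least $n/4$ of them are at most $8/n$. For each such $k$, Lemma~\ref{lem:couple} applies to the flip of $\xi_k$ with $\rho=96\delta^2/n$. On the event of that lemma, the two values of $Y_k$ sum to at least
\[
\min\Big\{\frac1{1536\,\delta^2},\ \frac{(q-1)\delta^2T}{16en}\Big\}.
\]
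Hence $\E Y_k$ is at least a quarter of this quantity. Both terms are of order $\sqrt{(q-1)T/n}$, and summing over these $k$ gives $R\ge c\sqrt{(q-1)nT}$.

\subsection{Proof of the upper bounds}
Both strategies use a barrier $-\log(1-\psi)$ of the kind used in \cite{BCL18}. We analyze it with a global inequality. For differentiable $\psi$ with $\psi(x),\psi(y)<1$, the bound $-\log s\ge1-s$ gives
\begin{equation}\label{eq:breg}
D_{-\log(1-\psi)}(y,x)\ge\frac{D_\psi(y,x)}{1-\psi(x)} .
\end{equation}
In both cases we apply \eqref{eq:ftrl} to the comparator scaled by $1-1/T$, which costs at most $1$.

\medskip\noindent\textbf{The starved game.} Take $\psi(x)=\|x\|_p^2$ and $\Phi=-\lambda\log(1-\psi)$. Recall that $D_\psi(y,x)\ge(p-1)\|y-x\|_p^2$ \cite{BCL94}. Let $\mu$ be the law of $n^{-1/p}\xi$, with $\xi$ uniform on $\{-1,1\}^n$. With probability $\gamma_t=1-\|x_t\|_p$, explore and set $\tilde\ell_t=(\ell_t\cdot\xi)\xi/\gamma_t$. Otherwise play $x_t/\|x_t\|_p$ and set $\tilde\ell_t=0$. Both the action and the estimator are unbiased, and
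\[
\E\|\tilde\ell_t\|_q^2=n^{2/q}\|\ell_t\|_2^2/\gamma_t\le n/\gamma_t .
\]
By \eqref{eq:breg}, the bracket in \eqref{eq:ftrl} is at most $(1-\psi(x_t))\|\tilde\ell_t\|_q^2/(4\lambda(p-1))$. Since $1-\psi(x_t)\le2\gamma_t$,
\[
R_T\le1+\lambda\log T+\frac{nT}{2\lambda(p-1)} .
\]
Optimizing $\lambda$ gives the stated bound.

\medskip\noindent\textbf{The regular game.} We may assume $T\ge8n$, since the regret is at most $2T$. We may also assume $p-1\le1/\log T$, since otherwise the previous strategy suffices.

Let $N=2n$. We work on $\R_+^N\cap B_p^N$, where $x$ represents the action $(x(i)-x(n+i))_{i\le n}\in B_p^n$. The loss vector becomes $(\ell_t,-\ell_t)\in[-1,1]^N$, which we still call $\ell_t$. Put $\lambda=\sqrt{NT}\in[2N,T]$ and
\[
\Phi(x)=-\lambda\log(1-\|x\|_p^p)+\lambda\sum_{i=1}^Nx(i)\log x(i).
\]
At the iterate $x=x_t$, let
\[
d=1-\|x\|_p^p,\qquad\gamma=\frac14\min\Big\{1,\frac d{(p-1)\log N}\Big\},\qquad y=\frac{(1-\gamma)x}{1-\gamma\|x\|_1}.
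\]
We have $\|x\|_1\le N^{p-1}\|x\|_p$ and $(p-1)\log N\le1$. So $\|x\|_1\le e$ and $\|x\|_1-\|x\|_p\le2(p-1)\log N$. It follows that $\gamma\|x\|_1<1$ and
\[
\gamma(\|x\|_1-\|x\|_p)\le d/2\le1-\|x\|_p,
\]
which means $\|y\|_p\le1$.

The distribution with mass $\gamma x(i)$ on each $e_i$ and the remaining mass on $y$ has mean $x$. Mix it with the uniform distribution on $e_1,\dots,e_N$, giving the latter weight $N/\lambda\le1/2$. This adds at most $2NT/\lambda$ to the regret, and $e_i$ is now drawn with probability $\pi_i\ge\max\{1/\lambda,\gamma x(i)/2\}$. Set $\tilde\ell_t(i)=\ell_t(i)/\pi_i$ if $e_i$ is drawn, and $\tilde\ell_t(i)=0$ otherwise. Then $|\tilde\ell_t(i)|\le\lambda$ and $\E\tilde\ell_t(i)^2\le1/\pi_i$.

By \eqref{eq:breg}, $D_\Phi(x',x)\ge\sum_iD_h(x'(i),x(i))$ with $h(s)=\lambda(s^p/d+s\log s)$. Since $h'(e\,x(i))-h'(x(i))\ge\lambda$, the concave function
\[
s\mapsto\tilde\ell_t(i)(x(i)-s)-D_h(s,x(i))
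\]
attains its maximum on $[0,e\,x(i)]$. Since $h''$ is decreasing, this maximum is at most
\[
\frac{\tilde\ell_t(i)^2}{2h''(e\,x(i))}\le\frac{e\,\tilde\ell_t(i)^2}{2\lambda}\,r_i,\qquad r_i=\min\Big\{x(i),\ \frac{d\,x(i)^{2-p}}{p-1}\Big\}.
\]
If $x(i)\le1/\lambda$, then $r_i\le\pi_i$. Otherwise $x(i)^{1-p}\le T^{p-1}\le e$, and so $r_i\le4e\gamma x(i)\log N\le8e\pi_i\log N$. Thus the bracket in \eqref{eq:ftrl} has expectation at most $4e^2N\log(N)/\lambda$.

Finally, $\Phi\le\lambda\log T$ at the scaled comparator, and $\Phi\ge-\lambda(1+e\log N)$ everywhere because $\|x\|_1\le e$. Altogether,
\[
R_T\le1+\frac{2NT}\lambda+\lambda(\log T+1+e\log N)+\frac{4e^2NT\log N}\lambda=O(\sqrt{nT}\log T).
\]

\end{document}
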